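\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\d{\delta}
\def\e{\varepsilon}
\def\T{{\cal T}}
\def\oM{\bar M}
\title{Sharp error bounds for one-bit transmission of a signal with unknown rate of change}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider deterministic causal transmission of a real signal over a noiseless channel that carries one bit per sample. Apart from its jumps, the signal changes by at most $D\d$ during a sampling period $\d$. Dokuchaev's tracking theorem for adaptive delta modulation needs a known bound for $D$. We give a step size rule that tracks for every $D$, and that has better bounds for the error and the recovery time when $D$ is known. If finitely many jumps are allowed, the best long-run error of a delta modulator grows as $D\d\log_2D$, in the sense of the upper limit as $D\to\infty$. We find the exact first-order trade-off between this growth and the recovery time. For arbitrary encoders, the corresponding growth is $D\d\log_2\log_2D$. If there are no jumps, a single delta modulator can guarantee the long-run error $CD\d$ at the sampling times for all $D$ if and only if $C>8/3$.
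\end{abstract}

\section{Introduction}
This paper concerns remote tracking of a continuous time signal when each measurement must be reported by a single bit. No model of the signal is available. We assume only that, between occasional jumps, it moves by at most $D\d$ during a sampling period $\d$. We ask how small the error can be, how soon the accuracy can be restored after a jump, and what is lost when $D$ is unknown.

The classical tool for this task is adaptive delta modulation. The encoder sends the sign of the current error, and the estimate moves in that direction by a step computed from the transmitted bits \cite{Wi,GR,Ja}. Constant inputs were analysed in \cite{DDA}, and feedback systems with disturbances in \cite{GCR}. For time varying inputs with jumps, Dokuchaev \cite{Do} modified Jayant's rule \cite{Ja} and proved the error bound $(a\oM+D)\d$ at the sampling times. Here $a\in(1,2]$ is the step multiplier, and the minimal slope $\oM$ must satisfy $\oM\ge2D$. Thus $D$ has to be bounded in advance, and the guaranteed error exceeds $3D\d$. The bound in \cite{Do} for recovery from a large jump $J$ is about $4\log_aJ\ge4\log_2J$ samples.

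Related questions arise in quantized control and in learning. If bounds for both $D$ and the initial error are known and there are no jumps, interval halving gives the optimal long-run error $2D\d$; see \cite[Section II.A]{KPRS}. In \cite{KPRS}, halving was combined with periodic tests and exponential search to obtain moment stability with one bit. Input-to-state stability under unknown disturbances was obtained with multilevel quantizers in \cite{LN,ZY}. In \cite{Ma}, it was shown that a finite gain is impossible for unstable plants under a bit rate constraint. In \cite{PSTW}, a target moving in $[0,1]$ at an unknown speed was tracked by comparisons, and the time-averaged error was bounded up to logarithmic factors. To our knowledge, the optimal pointwise error for unknown $D$ has not been determined.

We keep the encoder and the piecewise linear decoder of \cite{Do} and replace the step size rule. The resulting tracking theorem needs no relation between $D$ and $\oM$. For known $D$, the long-run error can be brought arbitrarily close to $2D\d$ while the recovery time is brought arbitrarily close, to first order, to $\log_2J$. For unknown $D$, we prove matching lower bounds for all deterministic delta modulators. We also find the sharp constant for signals without jumps, and the sharp growth of the error for unrestricted encoders.

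\section{Problem statement and the results}
A real signal $x(t)$ is sampled at the times $t_k=k\d$, $k\ge0$. We write $x_k=x(t_k)$. A {\em code} specifies, for each $k$, a symbol $h_k\in\{-1,1\}$ as a function of $x_0,\dots,x_k$, and an estimate $y_k$ as a function of $h_0,\dots,h_{k-1}$. Codes are deterministic, and the symbols arrive without errors. A code is a {\em delta modulator} if, with $h_{-1}=1$,
\begin{equation}\label{h}
h_k=\begin{cases}1,&x_k>y_k,\\-1,&x_k<y_k,\\-h_{k-1},&x_k=y_k.\end{cases}
\end{equation}
Its decoder may be time varying and may have unlimited memory.

Let $\T=\{k\ge1:h_k\ne h_{k-1}\}$. A {\em run} is a maximal block of consecutive indices $k\ge0$ with the same symbol. Let $r_k$ be the position of $k$ in its run: $r_k=1$ for $k\in\T\cup\{0\}$, and $r_k=r_{k-1}+1$ otherwise.

Our main algorithm has real parameters $y_0$, $M_0\ge\oM>0$, $a\ge2$, and an integer parameter $N\ge3$. At the time $t_k$, it does the following.
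\begin{enumerate}
\item The encoder sends the symbol (\ref{h}).
\item If $k\ge1$, both ends of the channel compute
\begin{equation}\label{M}
M_k=\begin{cases}\oM+\frac12(M_{k-1}-\oM),&r_k<N,\\
\oM+2(M_{k-1}-\oM),&r_k=N,\\
aM_{k-1},&r_k>N.\end{cases}
\end{equation}
\item Both ends set
\begin{equation}\label{y}
y(t)=y_k+h_kM_k(t-t_k),\quad t\in[t_k,t_{k+1}],\qquad y_{k+1}=y(t_{k+1}).
\end{equation}
\end{enumerate}
Enlarging the step after several equal symbols is an old idea \cite{Wi,GR}. The alternation of halving, testing and exponential search is in the spirit of \cite{KPRS} and of unbounded search \cite{BY}. In (\ref{M}), the test is the step with $r_k=N$. It carries the estimate beyond the level at which the opposite symbol was last produced, so a longer run proves that the signal has moved.

As in \cite{Do}, regularity on the $k$th sampling interval means that
\begin{equation}\label{D}
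\sup_{t\in[t_k,t_{k+1}]}|x(t)-x_k|\le D\d,
\end{equation}
where $D\ge0$. Any violation of (\ref{D}) is called a jump.

\begin{theorem}\label{T1}
Consider algorithm (\ref{h})--(\ref{y}). Let $\sigma\ge0$ be any integer, and let $\tau=\inf\{k\in\T:k>\sigma\}$.
\begin{itemize}
\item[(i)] For every signal,
\[
\tau\le\sigma+N+\inf\{i\ge0:\ a^i\oM\d\ge|x_{\sigma+N+i}-y_\sigma|\}.
\]
If $\tau<\infty$, then $M_{\tau-1}\d\le\max(M_\sigma\d,\ a|x_{\tau-1}-y_\sigma|)$.
\end{itemize}
Assume further that $\tau<\infty$ and that (\ref{D}) holds for $\tau-1\le k\le K$. Put
\[
\rho=2^{-(N-2)/N},\qquad \e_k=\rho^{k-\tau}(M_{\tau-1}-\oM).
\]
Then the following holds for $\tau\le k\le K$.
\begin{itemize}
\item[(ii)] If $\oM\ge\frac{N+1}{N-1}D$, then $r_k\le N$ and
\[
|x_k-y_k|\le(\oM+D+\e_k)\d,\qquad
\sup_{t\in[t_k,t_{k+1}]}|x(t)-y(t)|\le(\oM+2D+\e_k)\d.
\]
\item[(iii)] For any $D$, let $n=\min\{j\ge N:a^{j-N}\oM\ge(j+1)D\}$. Then
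\[
\sup_{t\in[t_k,t_{k+1}]}|x(t)-y(t)|\le\bigl(\oM+(a-1)nD+(a+2)(N+1)D+\e_k\bigr)\d.
\]
\end{itemize}
\end{theorem}

All proofs are in the Appendix.

By (i), $\tau$ is finite for signals of polynomial growth. Since $\sigma$ is arbitrary, the theorem applies anew after every jump. For $N=3$, the assumption in (ii) is the condition $\oM\ge2D$ of \cite{Do}, and for $N>3$ it is weaker. In both cases the factor $a$ disappears from the error bound. Statement (iii) has no counterpart in \cite{Do}. Note that $n=\log_aD+O(\log\log D)$ as $D\to\infty$.

\begin{remark}\rm
In exchange for these improvements, the algorithm may wait $N$ samples before it starts the exponential search. Also, the transient term $\e_k$ decays geometrically, whereas the transient in \cite{Do} ends in finite time.
\end{remark}

To discuss optimality, we introduce two characteristics of a code. The first is the long-run error
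\[
\gamma(D)=\d^{-1}\sup_x\limsup_{k\to\infty}|x_k-y_k|,
\]
where the supremum is over the signals that satisfy (\ref{D}) for all but finitely many $k$. Its growth is measured by
\[
g=\limsup_{D\to\infty}\frac{\gamma(D)}{D\log_2D}.
\]
The second is the recovery time $R_H(J)$ for an accuracy $H>0$ and a jump size $J>0$. It is the least $R\in\{0,1,\dots,\infty\}$ with the following property. For every eventually constant signal $x$, all sufficiently large $\sigma$, and all $|u|\le J$, the error for the input $x(t)+u{\bf 1}_{\{t\ge t_\sigma\}}$ is at most $H$ at all times $t_k$ with $k\ge\sigma+R$.

\begin{theorem}\label{T2}
Statements (i)--(iii) hold for every delta modulator.
\begin{itemize}
\item[(i)] Let $D>0$. Then $\gamma(D)\ge2D$. If $\gamma(D)<2LD/(L-1)$ for an integer $L\ge2$, then there is a signal satisfying (\ref{D}) for all $k$ such that $r_k>L$ infinitely often.
\item[(ii)] $g\ge1$.
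\item[(iii)] If $a\ge2$ and $g\le(a-1)/\log_2a$, then, for every $H>0$,
\[
\liminf_{J\to\infty}\frac{R_H(J)}{\log_2J}\ge\frac1{\log_2a}+1.
\]
\item[(iv)] For algorithm (\ref{h})--(\ref{y}), we have $g\le(a-1)/\log_2a$ and, for every $H>\oM\d$,
\[
R_H(J)\le\Bigl(\frac1{\log_2a}+\frac N{N-2}\Bigr)\log_2J+O(1),\qquad J\to\infty.
\]
\end{itemize}
\end{theorem}

Thus $a=2$ gives the least possible value $g=1$. The function $(a-1)/\log_2a$ increases from $1$ to $\infty$ on $[2,\infty)$. Hence, under every feasible finite bound on $g$, rule (\ref{M}) approaches the optimal coefficient of $\log_2J$ as $N\to\infty$.

The inequality $\gamma(D)\ge2D$ is the classical one mentioned in the Introduction. The rest of (i) shows that Theorem \ref{T1}(ii) is sharp for each $N$. Indeed, $\oM=\frac{N+1}{N-1}D$ gives $\gamma(D)\le2ND/(N-1)$. No delta modulator does better if its runs on regular signals eventually have length at most $N$.

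By (ii), the error of a delta modulator cannot be linear in $D$ if jumps are allowed. Without jumps it can be. Take any $y_0$, any $M_0>0$, and $\lambda>5/3$. Let $V_k=0$ during the first run, and let
\[
V_k=\max\Bigl(V_{k-1},\ \frac{h_k(y_k-y_{k-r_k})}{r_k\d}\Bigr)
\]
afterwards. For $k\ge1$, replace (\ref{M}) by
\begin{equation}\label{MV}
M_k=\begin{cases}\lambda V_k,&V_k>0,\\
M_{k-1}/2,&V_k=0,\ r_k\le2,\\
2M_{k-1},&V_k=0,\ r_k\ge3.\end{cases}
\end{equation}
The number $V_k$ is a lower bound for $D$ certified by the symbols. Raising a guess of the speed only on such evidence is also the approach of \cite[Section 5]{PSTW}.

\begin{theorem}\label{T3}
Consider the following property of a delta modulator: for every $D>0$ and every signal satisfying (\ref{D}) for all $k\ge0$,
\begin{equation}\label{C}
\limsup_{k\to\infty}|x_k-y_k|\le CD\d.
\end{equation}
\begin{itemize}
\item[(i)] For each $\lambda>5/3$, algorithm (\ref{h}), (\ref{y}), (\ref{MV}) has this property with $C=1+\lambda$.
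\item[(ii)] No delta modulator has this property with $C=8/3$.
\end{itemize}
\end{theorem}

For $\lambda<2$ and signals without jumps, this bound is below the one in \cite{Do}, although nothing is known about $D$ or $x(0)$.

Finally, we determine what is gained if the encoder is not tied to rule (\ref{h}).

\begin{theorem}\label{T4}
The infimum over all codes of $\ \limsup_{D\to\infty}\gamma(D)/(D\log_2\log_2D)\ $ equals $1$.
\end{theorem}

\section{Illustrative examples}
The first table compares the proved guarantees. In each row, $\oM$ is the least value allowed for a nominal rate $D$. The last column describes the same algorithm when the true rate is far above the nominal one.
\begin{center}
\begin{tabular}{l|c|c|c}
Algorithm & Long-run error & Recovery, leading term & Bound for $g$\\\hline
\cite{Do}, $a=1.5$ & $4D\d$ & $\approx6.84\log_2J$ & not given\\
\cite{Do}, $a=2$ & $5D\d$ & $4\log_2J$ & not given\\
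(\ref{M}), $a=2$, $N=4$ & $8D\d/3$ & $3\log_2J$ & $1$\\
(\ref{M}), $a=2$, $N=10$ & $20D\d/9$ & $2.25\log_2J$ & $1$\\
(\ref{M}), $a=16$, $N=10$ & $20D\d/9$ & $1.5\log_2J$ & $3.75$
\end{tabular}
\end{center}
The second table follows rule (\ref{M}) for $x(t)\equiv12$, with $y_0=0$, $\d=M_0=\oM=1$, $a=2$ and $N=4$. It shows the waiting, search and halving stages.
\begin{center}
\begin{tabular}{c|ccccccccccc}
$k$&0&1&2&3&4&5&6&7&8&9&10\\\hline
$y_k$&0&1&2&3&4&6&10&18&13.5&10.75&12.625\\
$h_k$&$+$&$+$&$+$&$+$&$+$&$+$&$+$&$-$&$-$&$+$&$-$\\
$M_k$&1&1&1&1&2&4&8&4.5&2.75&1.875&1.4375
\end{tabular}
\end{center}

\section{Discussion and future developments}
\begin{enumerate}
\item The lower bounds in Theorems \ref{T2}(ii) and \ref{T4} concern upper limits in $D$. They do not prevent a code from being accurate at a rate chosen in advance, as Theorem \ref{T1}(ii) shows.
\item We have not determined the optimal lower order terms. For rule (\ref{M}), our bounds on these terms grow with $N$, so a moderate $N$ is preferable for moderate jumps.
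\item The lower bounds construct an input for a given deterministic code. Randomized codes are not covered.
\item Vector signals and noisy channels remain to be studied. Our proofs use the order of the real line and the agreement of the states at the two ends of the channel.
\end{enumerate}

\section*{Appendix: Proofs}
Dividing both time and amplitude by $\d$, we assume that $\d=1$. For a delta modulator, put $E_k=|x_k-y_k|=h_k(x_k-y_k)$. By (\ref{h}), $E_k>0$ whenever $r_k>1$.

Consider a run that starts at $s\in\T$, and put $S_j=h_s(y_{s+j}-y_{s-1})$. We have $h_s(x_{s-1}-y_{s-1})\le0$. Hence, if $s+j$ belongs to the run and (\ref{D}) holds for $s-1\le k<s+j$, then
\begin{equation}\label{basic}
E_{s+j}\le(j+1)D-S_j.
\end{equation}
For decoder (\ref{y}) and such $j$, we have $S_j=-M_{s-1}+\sum_{i=0}^{j-1}M_{s+i}$.

\subsection*{Proof of Theorem \ref{T1}}
By (\ref{M}), $\oM\le M_k\le aM_{k-1}$ for $k\ge1$.

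We begin with (i). Suppose that $\tau>\sigma+N+i$. Then $r_k>N$ for $\sigma+N\le k\le\sigma+N+i$, so $M_{\sigma+N+i-1}\ge a^i\oM$. Therefore
\[
|x_{\sigma+N+i}-y_\sigma|>h_\sigma(y_{\sigma+N+i}-y_\sigma)\ge a^i\oM.
\]
This proves the bound for $\tau$. The bound for $M_{\tau-1}$ is trivial if $\tau=\sigma+1$. Otherwise,
\[
M_{\tau-1}\le aM_{\tau-2}\le ah_\sigma(y_{\tau-1}-y_\sigma)\le a|x_{\tau-1}-y_\sigma|.
\]

For (ii) and (iii), causality allows us to freeze the signal after $t_{K+1}$. So we assume (\ref{D}) for all $k\ge\tau-1$. For $t\in[k,k+1]$,
\[
h_k(x(t)-y(t))=E_k+h_k(x(t)-x_k)-(t-k)M_k,
\]
and hence
\begin{equation}\label{inter}
|x(t)-y(t)|\le\max(E_k,M_k)+D.
\end{equation}

Put $w_k=M_k-\oM$, and consider a run that starts at $s\ge\tau$. All indices $s+j$ below are assumed to belong to this run. For $0\le j\le N-1$, rule (\ref{M}) gives
\begin{equation}\label{half}
w_{s+j-1}=2^{-j}w_{s-1},\qquad S_j=(j-1)\oM-w_{s+j-1},\qquad w_{s+j}\le\rho^{j+1}w_{s-1}.
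\end{equation}
For $j=N-1$, the last inequality uses $\rho^N=2^{2-N}$. By (\ref{basic}),
\begin{equation}\label{short}
E_{s+j}\le\oM+D+j(D-\oM)+w_{s+j-1},\qquad0\le j\le N-1.
\end{equation}
Suppose that the run contains $s+N$. Put $v=2^{1-N}w_{s-1}$ and $\mu=M_{s+N-1}=\oM+2v$. By (\ref{half}), (\ref{basic}) and $E_{s+N}>0$,
\begin{equation}\label{test}
(N-1)\oM+v=S_N<(N+1)D.
\end{equation}

Under the assumption of (ii), (\ref{test}) is impossible. So all runs from $\tau$ on have length at most $N$. Induction over the runs in (\ref{half}) gives $w_{k-1}\le\e_k$ for all $k\ge\tau$. Since $D\le\oM$ and $\e_{k+1}\le\e_k$, statement (ii) follows from (\ref{short}) and (\ref{inter}).

We turn to (iii). Let $j=N+i$, where $i\ge0$. Then $M_{s+j}=a^{i+1}\mu$ and
\[
a^i\oM\le S_j=S_N+\mu\,\frac{a^{i+1}-a}{a-1}<(j+1)D.
\]
By the definition of $n$, the run cannot contain $s+n$. Hence $j+1\le n$, and (\ref{basic}) gives $E_{s+j}\le nD$. By (\ref{test}), $\mu\le2S_N$, so
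\[
M_{s+j}=a\mu+(a-1)(S_j-S_N)\le(a-1)S_j+(a+1)S_N\le\Gamma,
\]
where $\Gamma=(a-1)nD+(a+1)(N+1)D\ge nD$. Combining this with (\ref{half}), induction over the runs gives
\[
w_{k-1}\le\max(\Gamma,\e_k),\qquad k\ge\tau.
\]
Together with (\ref{short}) and the bound $E_k\le nD$ for $r_k>N$, this yields
\[
\max(E_k,M_k)\le\oM+ND+\Gamma+\e_k,\qquad k\ge\tau.
\]
Now (\ref{inter}) gives (iii). $\Box$

\subsection*{Two lemmas for the lower bounds}
We identify a sequence $(x_k)$ with its piecewise linear interpolation. Then (\ref{D}) means that $|x_{k+1}-x_k|\le D$. A {\em history} is a finite sequence $X=(x_0,\dots,x_p)$. A {\em $d$-extension} of $X$ is obtained by appending terms, each differing from its predecessor by at most $d$. For a given code, $X$ is {\em $(d,G)$-locked} if every $d$-extension has $|x_k-y_k|\le G$ at all appended indices. Finite $d$-extensions inherit this property.

The next lemma adapts the locking sequence argument of Blum and Blum \cite{BB}.

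\begin{lemma}\label{L1}
Fix any code.
\begin{itemize}
\item[(a)] If $\limsup_k|x_k-y_k|<G$ for every infinite $d$-extension of $X$, then some finite $d$-extension of $X$ is $(d,G)$-locked.
\item[(b)] If $\gamma(d_i)<G_i$ for finitely many pairs $(d_i,G_i)$, then some history is locked for all these pairs.
\end{itemize}
\end{lemma}

{\em Proof.} If (a) fails, every finite $d$-extension can be extended to produce one more error above $G$. Repeating this gives an infinite $d$-extension with upper limit at least $G$, a contradiction. For (b), apply (a) to the pairs in the order of decreasing $d_i$. Each extension preserves the locks already obtained. $\Box$

\begin{lemma}\label{L2}
Let $d>0$, and let $X$ be $(d,G)$-locked for a delta modulator. Then $G\ge2d$. Suppose further that an integer $L\ge2$ and a number $d'\ge d$ satisfy
\begin{equation}\label{LG}
(L-2)G<2(L-1)d,\qquad(L-1)G<(2L-1)d+d'.
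\end{equation}
Then some finite $d'$-extension of $X$ ends with $L+1$ appended terms that produce equal symbols.
\end{lemma}

{\em Proof.} Let $X=(x_0,\dots,x_p)$. A {\em cell} is a nonempty open interval, together with a string $(h_0,\dots,h_k)$, $k>p$, such that each point of the interval is the last term of a $d$-extension of $X$ producing this string. Cells exist: cut $(x_p-d,x_p+d)$ at $y_{p+1}$. The string determines $y_k$, and the cell lies on one side of $y_k$, within distance $G$. Hence the supremum $Z$ of the lengths of the cells satisfies $0<Z\le G$.

Take a cell $(\alpha,\beta)$ of length $z$. Its string determines $y_{k+1}$. Each of the parts of $(\alpha-d,\beta+d)$ strictly above and strictly below $y_{k+1}$ is a cell or is empty. Their lengths add up to $z+2d$, and neither exceeds $Z$. So $z+2d\le2Z$, and taking the supremum gives $2d\le Z\le G$. It also follows that each part has length at least $z-(Z-2d)$.

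Choose a cell of length greater than $Z-\e$, where $\e>0$ is small. By symmetry, let its last symbol be $+1$. Pass to the upper part $L-1$ times. All the resulting lengths exceed
\[
Z-\e-(L-1)(Z-2d)\ge2(L-1)d-(L-2)G-\e>0.
\]
We obtain a cell $(\alpha,\beta)$ whose string ends with $L$ symbols $+1$, all at appended indices. Let $y$ be the next estimate. The next sample of a $d$-extension can be arbitrarily close to $\alpha-d$, so the lock gives $y\le\alpha-d+G$. For small $\e$,
\[
\beta+d'-y\ge(\beta-\alpha)+d+d'-G>(2L-1)d+d'-(L-1)G-\e>0.
\]
Hence the increment $d'$, applied to a point of the cell close to $\beta$, produces one more symbol $+1$. $\Box$

\subsection*{Proof of Theorem \ref{T2}}
To prove (i), we may assume that $\gamma(D)<\infty$. For any $G>\gamma(D)$, Lemma \ref{L1}(a) gives a $(D,G)$-locked $D$-extension of the history $(0)$. By Lemma \ref{L2}, $G\ge2D$. If $G<2LD/(L-1)$, then (\ref{LG}) holds with $d=d'=D$. Repeated application of Lemma \ref{L2} gives the required signal.

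Statements (ii) and (iii) rest on a bound for the speed at which the estimate can accelerate. We may assume that $g<\infty$. Take any $A>1$ with
\begin{equation}\label{A}
g<(A-1)/\log_2A,
\end{equation}
and put $\kappa=\ln A$, $c=(A-1)/\kappa$. There is $d_0>1$ such that, for each $d\ge d_0$, we can choose $G(d)$ with $\gamma(d)<G(d)<cd\ln d$. Define an increasing sequence by
\[
d_{j+1}=d_j\Bigl(1+\frac{c\ln d_j}{j+1}\Bigr),\qquad j\ge0.
\]
Let $\theta=c/A$. Then $0<\theta<1$, since $\ln A>1-1/A$. By concavity, $\ln(1+cz)\le\kappa+\theta(z-\kappa)$ for $z\ge0$. Hence $b_j=\ln d_j-\kappa j$ satisfies
\[
b_{j+1}\le b_j+\theta\,\frac{b_j-\kappa}{j+1}\le b_j\Bigl(1+\frac\theta{j+1}\Bigr).
\]
So $b_j\le b_0\prod_{i=1}^j(1+\theta/i)=O(j^\theta)$, and
\begin{equation}\label{dj}
\ln d_j\le j\ln A+o(j).
\end{equation}

Fix $K\ge1$. By Lemma \ref{L1}(b), there is a history that is $(d,G(d))$-locked for all $d\in\{d_0,\dots,d_{K-1},Kd_K\}$. Take any such history. Measure time from its last index and amplitude from its last term, so that $x_0=0$. For $j\ge1$, let $Y_j$ be the value of $y_j$ when $h_1=\dots=h_{j-1}=1$. We claim that
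\begin{equation}\label{Y}
Y_j<jd_j,\qquad1\le j\le K.
\end{equation}
Let $0\le j<K$, and suppose that the claim holds for the indices $1,\dots,j$. Continue the history by $x_i=id_j$. For $1\le i\le j$, we have $x_i\ge id_i>Y_i$, so $h_1=\dots=h_j=1$. The lock at the rate $d_j$ gives
\[
Y_{j+1}\le(j+1)d_j+G(d_j)<(j+1)d_{j+1}.
\]
This proves (\ref{Y}).

To prove (ii), continue the history by $x_i=iD$, where $D=Kd_K$. By (\ref{Y}), $h_1=\dots=h_K=1$ and $y_K<D$. Hence $(K-1)D<E_K<cD\ln D$. By (\ref{dj}),
\[
K-1\le(A-1)K+o(K).
\]
Letting $K\to\infty$, we get $A\ge2$. If $g<1$, then (\ref{A}) holds for some $A<2$, a contradiction.

Under the assumption of (iii), (\ref{A}) holds for every $A>a$. For large $J$, let $K$ be the largest integer with $Kd_K\le J/2$, and let $p$ be the largest integer with $2^p<J/(4H)$. Then $K\ge(1-o(1))\log_AJ$ by (\ref{dj}), and $p=\log_2J+O(1)$.

Continue a locked history as above by a constant. All locks are preserved, so (\ref{Y}) applies with the time origin at any later index. At the index $1$ after such an origin, add a jump $u\in[J/2,J]$. By (\ref{Y}), $h_1=\dots=h_K=1$ for all these $u$. Hence $y_{K+p+1}$ takes at most $2^p$ values. Their $H$-neighbourhoods cannot cover $[J/2,J]$, so the error at this index exceeds $H$ for some $u$. The jump can be placed arbitrarily late, and therefore $R_H(J)>K+p$. Letting $J\to\infty$ and then $A\downarrow a$ proves (iii).

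It remains to prove (iv). The bound for $g$ follows from Theorem \ref{T1}(i),(iii) and $n\sim\log_aD$. For an eventually constant signal, Theorem \ref{T1}(ii) with $D=0$ and its proof give $M_k\to\oM$ and $\limsup_kE_k\le\oM$. So, after a jump $|u|\le J$ at a sufficiently large index $\sigma$, we have $M_\sigma\le2a\oM$ and $E_\sigma\le J+2\oM$. Theorem \ref{T1}(i) gives $\tau-\sigma\le\log_aJ+O(1)$ and $M_{\tau-1}=O(J)$, uniformly in the signal. Then $\e_k\le H-\oM$ for $k-\tau\ge\frac N{N-2}\log_2J+O(1)$, and Theorem \ref{T1}(ii) completes the proof. $\Box$

\subsection*{Proof of Theorem \ref{T3}}
We begin with (i). The first run is finite, since otherwise $y_k$ would move exponentially fast in one direction while $x_k$ grows at most linearly. In later runs, the fraction in the definition of $V_k$ is $S_j/(j+1)$ with $j=r_k-1$. By (\ref{basic}), $V_k$ increases to a limit $V\le D$. We claim that
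\begin{equation}\label{claim}
M_k\to m:=\lambda V,\qquad r_k\le4\ \hbox{ for all large }k.
\end{equation}

Let $V=0$. A run that starts at $s\in\T$ and has length at least $4$ would give
\[
S_3=\bigl(-1+\tfrac12+\tfrac14+\tfrac12\bigr)M_{s-1}>0,
\]
contrary to $V=0$. So each such run has length at most $3$, and $M_k\le M_{s-1}/2$ throughout it. Thus $M_k\to0$.

Let $V>0$. Then $M_k\to m$ by (\ref{MV}). In an infinite run, $S_j/(j+1)$ would tend to $m>V$. Along infinitely many runs of length at least $5$, $S_4/5$ would tend to $3m/5>V$. Both contradict the definition of $V$. This proves (\ref{claim}).

Now let $k=s+j$ lie in a late run that starts at $s$, so that $0\le j\le3$. By (\ref{basic}),
\[
E_k\le(j+1)D-(j-1)m+o(1).
\]
The next run starts at $k+p$, where $1\le p\le4-j$. Since $h_k(x_{k+p}-y_{k+p})\le0$,
\[
E_k\le h_k(x_k-x_{k+p})+h_k(y_{k+p}-y_k)\le(4-j)(D+m)+o(1).
\]
Up to $o(1)$, these bounds give $D+m$ for $j=0$ and $j=3$, and $2D$ for $j=1$. For $j=2$, they give
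\[
\min(3D-m,\,2D+2m)\le\tfrac23(3D-m)+\tfrac13(2D+2m)=\tfrac83D.
\]
Since $m\le\lambda D$ and $1+\lambda>8/3$, statement (i) follows.

To prove (ii), suppose that a delta modulator satisfies (\ref{C}) with $C=8/3$. Choose $1=d_1<d_2<\dots<2$, and then $G_i$ such that
\[
\tfrac83d_i<G_i<\min\bigl(3d_i,\ \tfrac13(7d_i+d_{i+1})\bigr).
\]
Take a history with all increments bounded by $d_i$. By (\ref{C}) and Lemma \ref{L1}(a), it has a $(d_i,G_i)$-locked $d_i$-extension. Lemma \ref{L2}, with $L=4$ and $d'=d_{i+1}$, then produces five new equal symbols in a row, with all increments bounded by $d_{i+1}$. Start from the history $(0)$ and repeat this for $i=1,2,\dots$. We obtain a sequence $x$ with increments bounded by $2$ and infinitely many blocks of five equal symbols.

Select infinitely many of these blocks, pairwise disjoint and not adjacent. On each selected block, with symbol $h$, add $17h\cdot(1,2,3,2,1)$ to the samples. Each altered sample moves away from the corresponding estimate in the direction of its symbol. By induction on $k$, all symbols and estimates remain the same. The new sequence has increments bounded by $19$, and its error at the middle of each selected block is at least $51$. Since $51>\frac83\cdot19$, this contradicts (\ref{C}). $\Box$

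\subsection*{Proof of Theorem \ref{T4}}
We first prove the lower bound. Suppose that $\gamma(d)<cd\log_2\log_2d$ for all $d\ge d_0>2$, where $0<c<1$. For large $D$, put $m=\lceil c\log_2\log_2D\rceil$. Consider the rates $d_i=d_0(2m+2)^i$, $i\ge0$, that do not exceed $D$. By Lemma \ref{L1}(b), some history is $(d_i,md_i)$-locked for all of them. Measure time and amplitude from its last term.

For the continuation $x_k=kd_i$, the lock gives $y_{m+1}\in[d_i,(2m+1)d_i]$. These intervals are disjoint, and $y_{m+1}$ depends on only $m$ new symbols. Hence
\[
\frac{\log_2(D/d_0)}{\log_2(2m+2)}\le2^m\le2(\log_2D)^c,
\]
which is false for large $D$.

For the upper bound, we use the prefix-free code of Elias \cite{El} for the positive integers. The length of its word for $i$ is nondecreasing in $i$ and equals $(1+o(1))\log_2i$. Fix an integer $q\ge2$. Transmission proceeds in cycles. A cycle with reference index $T$ and level $z$ uses the symbols with indices $T<k\le T'$, and $y_k=z$ for these $k$. The next cycle has reference index $T'$. Initially $T=z=y_0=0$, and $h_0$ is not used.

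Put $U_j=\max(1,|x_{T+jq}-z|)$ and $\ell=\lceil\log_2U_0\rceil$. The encoder splits the word for $\ell+1$ into $B$ groups of $q-1$ bits, padding the last group. It follows the $j$th group with one bit, sent at the index $T+jq$, that tells whether $U_j>2U_{j-1}$. If so, the cycle is aborted: $T'=T+jq$, and $z$ is unchanged.

If the cycle is not aborted, the decoder knows $\ell$ and $B$, and $v=x_{T+Bq}-z$ satisfies $|v|\le2^{\ell+B}$. The encoder then sends a point $\hat v$ nearest to $v$ in the set
\[
\{2^{\ell+i}j/q:\ i=0,\dots,B,\ j=-q,\dots,q\}.
\]
This takes $P=\lceil\log_2((B+1)(2q+1))\rceil$ bits. The cycle ends at $T'=T+Bq+P$, and the new level is $z+\hat v$. Taking the least $i\ge0$ with $|v|\le2^{\ell+i}$, we see that
\[
|v-\hat v|\le2^{\ell+i-1}/q\le\max(|v|,U_0)/q.
\]

The number $f(U_0)=B+P$ is a nondecreasing function of $U_0$, and $f(U)\sim(\log_2\log_2U)/(q-1)$ as $U\to\infty$. Consider the cycles after the last jump, and let $U_0'$ denote the value of $U_0$ in the next cycle. In an aborted cycle, $U_j/2<U_j-U_{j-1}\le qD$, so $U_0'<2qD$. In a completed cycle, $|v|\le U_0+BqD$, and the signal moves by at most $PD$ while $\hat v$ is sent. In both cases,
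\[
U_0'\le\max\bigl(1,\ 2qD,\ U_0/2+f(U_0)D\bigr).
\]
Since $f(U)=o(U)$, the values $U_0$ are bounded. Their upper limit $U$ satisfies
\[
U\le\max\bigl(1,\ 2qD,\ 2f(U+1)D\bigr).
\]
For large $D$, this implies $U+1\le D^2$, uniformly in the signal. The errors within a cycle do not exceed $U_0+(Bq+P)D\le U_0+qf(U_0)D$. Therefore, for large $D$,
\[
\gamma(D)\le2qD+(q+2)f(D^2)D=\Bigl(\frac{q+2}{q-1}+o(1)\Bigr)D\log_2\log_2D.
\]
Since $q$ is arbitrary, the theorem follows. $\Box$

\end{document}
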